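# Personalized Prediction at the Rate of a Sparsest Factorization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

A preference matrix with a sparse factorization has far fewer parameters than its rank suggests. The $L_0$-method of Zhu, Shen, and Ye (2016) exploits this. Up to a logarithm, its squared error is $s_0/|\Omega|$, where $s_0$ counts the nonzero entries of a sparsest factorization and $|\Omega|$ counts the ratings. That guarantee, however, belongs to the global minimizer of a combinatorial problem. We show that, in large populations with well-conditioned factors, the same rate is attainable in polynomial time, up to an arbitrarily small power. An adversary may choose the positions, signs, and sizes of the nonzero entries, provided that each then receives a small Gaussian perturbation. One theorem treats two sparse factors. A second treats many users, each of whom may give far fewer ratings than the rank, and it allows overcomplete factorizations. In both, the risk nearly matches that of an oracle that knows the zero pattern. The method never estimates the factors, which need not be identifiable.

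KEY WORDS: Collaborative filtering; Dictionary learning; Matrix completion; Multicalibration; Smoothed analysis; Sparse factorization.

## 1. INTRODUCTION

A recommender system predicts the preferences of $U$ users over $M$ items from a small set $\Omega$ of noisy ratings. Latent factor models write the preference matrix as $\Theta=AB^T$, with $K$ columns in each factor. If $\sigma$ bounds the noise and the preferences, rank-based methods have mean squared error $\sigma^2K(U+M)/|\Omega|$, up to logarithms (Koltchinskii, Lounici, and Tsybakov 2011). Yet each user and each item may involve only a few of the $K$ factors.

Zhu, Shen, and Ye (2016) proposed to search for a sparsest factorization, and proved that its size $s_0$ can replace $K(U+M)$. Related upper and lower bounds appear in Soni et al. (2016), Sambasivan and Haupt (2018), and Klopp et al. (2019). These upper bounds concern global minimizers, whereas the algorithm of Zhu, Shen, and Ye is only shown to reach a stationary point. This leaves open whether the gain from sparsity can be computed.

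Two lines of work bear on the question. The first recovers the factors when the coefficients are random or satisfy near-independence conditions (Spielman, Wang, and Wright 2012; Arora, Ge, and Moitra 2014; Barak, Kelner, and Steurer 2015; Rohe and Zeng 2023). Awasthi and Vijayaraghavan (2018) allow adversarial supports, but their algorithm needs additional samples with random supports, and nonzero values that are symmetric and bounded away from zero. The second line drops distributional assumptions and obtains slower rates. For mean absolute error $\eta$, Hazan and Ma (2016) encode a coefficient vector $a$ with about $\|a\|_1^2K^{\varepsilon}/\eta^2$ entries. Bhaskara and Tai (2019) replace sparsity $k$ by $k^2$ times a polynomial in the inverse accuracy.

Statistically, this article obtains the $L_0$ rate with no randomness in the supports. Signs may be adversarial, and nonzero scores need not be separated from zero. The guarantee is an oracle inequality for the ideal risk of Donoho and Johnstone (1994), in a dictionary that is unknown. To our knowledge, no polynomial-time method was known to achieve this, even for an orthogonal dictionary.

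Computationally, we replace the search for factors by a fixed number of moment-matching steps. We add artificial noise to the ratings and lower it in stages. At each stage we predict a user's preferences, and then predict the second-moment matrix of the error. The central observation, Lemma 5, is that the second prediction must reveal the directions of all the user's active factors, although the algorithm does not know any of them.

Several tools are borrowed. The moment-matching step is multicalibration (Hébert-Johnson et al. 2018), in its moment and low-degree forms (Jung et al. 2021; Gopalan et al. 2022). Gatmiry, Kelner, and Lee (2024) use polynomial regression along decreasing noise levels to learn Gaussian mixtures. The perturbation model follows Spielman and Teng (2004).

Section 2 gives the model, and Section 3 the methods. Section 4 states the theory, which Section 5 illustrates. Section 6 discusses its limits. All proofs are in Section 7.

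## 2. LATENT FACTOR MODELS AND SPARSE FACTORIZATIONS

### 2.1 Latent Factor Models

Let $\theta_{ji}=a_j^Tb_i$, where $a_j$ and $b_i$ are the rows of $A\in\mathbb R^{U\times K}$ and $B\in\mathbb R^{M\times K}$. Each pair $(j,i)$ is rated an independent Poisson$(\delta)$ number of times, which is the Poisson form of uniform sampling with replacement. A rating is
$$r=\theta_{ji}+\xi,\qquad Ee^{x\xi}\le e^{\sigma^2x^2/2}\quad(x\in\mathbb R). \tag{1}$$
The errors are identically distributed, and independent of each other and of everything else.

We write $|\Omega|=\delta UM$ for the expected number of ratings, $D=\delta M$ for the number per user, and $D'=\delta U$ for the number per item. Accuracy is measured by
$$\operatorname{Risk}(\hat\Theta)=(UM)^{-1}E\|\hat\Theta-\Theta\|_F^2 .$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry.

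### 2.2 Smoothed Sparse Factorizations

Let $s_0$ be the minimum of $\|\bar A\|_0+\|\bar B\|_0$ over all factorizations $\Theta=\bar A\bar B^T$. Zhu, Shen, and Ye also constrain the ranks of the factors, which can only increase $s_0$.

For $0<\tau\le1$, call $A$ *$\tau$-smoothed* if its entries are independent and
$$a_{jl}\sim N(\bar a_{jl},v_{jl}),\qquad v_{jl}\ge\tau^2\bar a_{jl}^2. \tag{2}$$
The means and variances are arbitrary and unknown. An entry with $v_{jl}=0$ is zero. For instance, one may take any sparse matrix and multiply each entry by an independent $N(1,\tau^2)$ variable. Centered Gaussian scores with any pattern of variances satisfy (2) with $\tau=1$. The risk averages over the randomness in (2).

The *ideal risk* of $A$ is
$$\mathcal I(A)=\frac1U\sum_{j,l}\min\Big(v_{jl},\frac{\sigma^2}{D}\Big)\le\frac{\sigma^2\|A\|_0}{|\Omega|}.$$
If $B$ is smoothed, define $\mathcal I(B)$ in the same way, with $M$ and $D'$.

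Fix $c\ge1$ and $0<\varepsilon<1$. A size parameter $N$ bounds the quantities that concern a single user:
$$K,\ D,\ \sigma,\ 1/\tau,\ \max_{j,l}v_{jl}\ \le\ N^c. \tag{3}$$
It does not bound $U$ or $M$.

## 3. METHODS FOR MISSING VALUES

The methods use $c,\varepsilon,N,K,\delta,\sigma$, and an integer $d$ that depends only on $(c,\varepsilon)$. They use neither $\tau$ nor the sparsity.

### 3.1 Calibration

Suppose that we want to predict a vector $W$ from a state $X$. We observe copies of $(X,\tilde W)$, where $E(\tilde W\mid X)=E(W\mid X)$. Predictions lie in a closed convex set $\mathcal K$ containing $0$. Let $\phi(x,w)$ be a vector of features of the state and the prediction. Let $H\ge1$ and $0<\zeta<1$.

**Algorithm 1. Calibration**

1. (Initialization) Set $\psi\equiv0$.
2. (Averaging) Let $\hat G$ be the average of $\{\tilde W-\psi(X)\}\phi(X,\psi(X))^T$ over $\lceil400H^8/\zeta^5\rceil$ fresh copies.
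3. (Stopping) Return $\psi$ if $\|\hat G\|_F\le\zeta$, or if more than $4H^4/\zeta^2$ updates have been made.
4. (Updating) Replace $\psi(x)$ by the projection onto $\mathcal K$ of $\psi(x)+\zeta\hat G\phi(x,\psi(x))/(2H^2\|\hat G\|_F)$. Go to Step 2.

The following guarantee is standard in multicalibration.

*Lemma 1.* Suppose that $\|w\|\le H$ and $\|\phi(x,w)\|\le H$ for all $w\in\mathcal K$, that $E\|\tilde W\|^2\le H^2$, and that $E\operatorname{dist}(W,\mathcal K)\le\zeta/(4H)$. With probability at least $1-\zeta$, the output satisfies
$$\big\|E\{W-\psi(X)\}\phi(X,\psi(X))^T\big\|_F\le2\zeta .$$

### 3.2 Sparsity Pursuit Without Factors

Put $H_0=N^{10c}$. Suppose that each item has a known feature vector $y_i$, of dimension at most $K$ and norm at most $H_0$. For a user with scores $a$, the target is
$$f=\frac1M\sum_iy_i\,b_i^Ta=Ta,\qquad T=\frac1M\sum_iy_ib_i^T .$$
The matrix $T$ is unknown, but a rating $r$ of a random item $i$ gives the unbiased estimate $ry_i$ of $f$. Set
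$$\gamma=\frac{\varepsilon}{10},\qquad \sigma_t=N^{c-\gamma t},\qquad \sigma_*=\max\Big(\frac{\sigma}{\sqrt D},N^{-3c}\Big).$$
Let $J$ be the largest $t$ with $\sigma_t\ge\sigma_*$, so that $J\le J_0=\lceil4c/\gamma\rceil$. Let $\mu=N^{-\gamma/J_0}$ and $n=\lfloor D/(2J_0+4)\rfloor$.

From each user take $J$ batches of $n$ ratings, and two reserved ratings $r,r'$ of items $i,i'$. Users with too few ratings receive the prediction zero.

**Algorithm 2. Calibration at decreasing noise levels**

Start with an empty state and $z_0=0$. For $t=1,\dots,J$, perform the following steps.

1. (New ratings) Add independent $N(0,n\sigma_t^2)$ noise to each rating in batch $t$. Append the results, clipped to $[-H_0,H_0]$, and their item features to the state.
2. (Mean) Apply Algorithm 1 with $W=f$, $\tilde W=ry_i$, and $\mathcal K$ the ball of radius $H_0$. Append the prediction $z_t$.
3. (Second moment) Put $\rho_t=(f-z_t)/\sigma_t$. Apply Algorithm 1 with $W=\rho_t\rho_t^T$, and with $\tilde W$ the symmetric part of $(ry_i-z_t)(r'y_{i'}-z_t)^T/\sigma_t^2$. Here $\mathcal K$ consists of the positive semidefinite matrices of Frobenius norm at most $H_0^3$. Append the prediction $R_t$ and
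$$Q_t=(I+R_t/\mu)^{-1}.$$

Return $z_J$ for every user.

In each calibration, $\zeta=N^{-d}$ and $H=N^{O(d)}$. The features $\phi$ are all monomials of degree at most $d$ in the state and the current prediction. In Step 3 the variables also include the entries of $(I+R/\mu)^{-1}$, where $R$ is the current prediction. Training copies are users drawn uniformly with replacement, whose states are computed with the maps learned so far.

A polynomial of bounded degree cannot imitate thresholding over a wide range of magnitudes. The inverse in $Q_t$ supplies what is missing. An active factor leaves residual variance of order $\sigma_t^2$ in its direction, whatever $z_t$ may be. Calibration forces $R_t$ to record this, so $Q_t$ nearly annihilates that direction, while the trace of $R_t$ limits the number of such directions. Thresholding thus becomes a polynomial in $Q_t$ and the data, and the next stage competes with every such polynomial.

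### 3.3 Two Estimators

*The two-sided estimator.* By fair coins, split the ratings into two parts, the users into two halves, and the items into two halves.

Fix a half of the users. Sum the first-part ratings of the *other* half into a matrix, and let $V$ hold its top $K$ right singular vectors. Let $y_i$ be the $i$th row of $\sqrt M\,V$, replaced by zero if its norm exceeds $\sqrt D$. Run Algorithm 2, with $D/2$ in place of $D$, on the second-part ratings of the fixed half. Stack the outputs as the rows of $Z$.

Exchanging users and items gives, for each half of the items, user features $y'_j$ and outputs $Z'$. Cap the singular values of $Z'$ at $c\sqrt M$. For each of the four blocks, let $\hat S$ be the average of $r\,y'_jy_i^T$ over all second-part ratings. Predict the block by $Z\hat S^{-1}Z'^T$, clipped to $[-\sigma,\sigma]$, or by zero if $\hat S$ is singular. This way of joining two sketches is familiar from Clarkson and Woodruff (2009).

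*The one-sided estimator.* Make each user with at least two ratings a pilot with probability $N^{-d}$, and let $\pi$ be the overall probability of being a pilot. Using two ratings per pilot, let $\hat\Gamma$ be the symmetric part of
$$\frac{M}{\pi U}\sum_{\text{pilots}}rr'\,\mathbf e_i\mathbf e_{i'}^T,$$
where $\mathbf e_i$ is a coordinate vector. Similar second-moment estimates are used by Cao, Liang, and Valiant (2023) and Zhang et al. (2026).

Let $V$ hold the eigenvectors of $\hat\Gamma$ with eigenvalue at least $N^{-c}/2$, keeping at most $K$. Let $y_i$ be the $i$th row of $\sqrt M\,V$, projected onto the ball of radius $H_0$. Run Algorithm 2 on the other users and predict $y_i^Tz_J$. Pilots receive the prediction zero.

In factored form, each estimator takes $(U+M)N^{O(d)}$ real arithmetic operations on average, plus at most four spectral decompositions to obtain the features.

## 4. THEORY

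### 4.1 Main Results

In both theorems, $d$, $C$, and $N_0$ are constants that depend only on $(c,\varepsilon)$, and $N\ge N_0$.

*Assumption A (Two sparse factors).* The matrices $A$ and $B$ are independent and $\tau$-smoothed. Condition (3) holds for $A$ with $D$, and for $B$ with $D'$. Outside an event of probability at most $N^{-\log N}$:

- the eigenvalues of $A^TA/U$ and $B^TB/M$ lie in $[1/c,c]$;
- all rows of $A$ and $B$ have norm at most $\lambda$;
- $\|\Theta\|_\infty\le\sigma$.

Thus $\sigma$ bounds both the noise and the preferences, as is usual in noisy matrix completion.

*Theorem 1 (Two sparse factors).* Under Assumption A, suppose that
$$\min(U,M)\ge N^C,\qquad \min(D,D')\ge N^\varepsilon\{\sigma^2\log(U+M)+K\lambda^2\}. \tag{4}$$
Then the two-sided estimator satisfies
$$\operatorname{Risk}(\hat\Theta)\le N^\varepsilon\tau^{-2}\{\mathcal I(A)+\mathcal I(B)\}+N^{-c}.$$

Condition (4) requires more than $K$ ratings per user. This is unnecessary when users are plentiful. For $1\le k\le K$, put $k_*=\lceil k\tau^{-2}N^\varepsilon\rceil$.

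*Assumption B (Many sparse users).* The matrix $A$ is $\tau$-smoothed, has at most $k$ nonzero entries per row, and has no zero column. Condition (3) holds, and $\log M\le N^c$. The matrix $B$ is fixed, its columns have mean square one, and:

- $\|x\|^2/c\le\|Bx\|^2/M\le c\|x\|^2$ for all $k_*$-sparse $x$;
- there is an $M\times K$ matrix $\tilde B$, whose columns lie in the column space of $B$ and have mean square at most $c$, such that
$$\|\tilde B^TB/M-I\|_\infty\le1/k_*,\qquad \|B\|_\infty\le L,\qquad\|\tilde B\|_\infty\le L;$$
- the nonzero eigenvalues of $\Gamma=E\Theta^T\Theta/(UM)$ are at least $N^{-c}$.

The condition on $\tilde B$ is a generalized coherence condition in the sense of Javanmard and Montanari (2014). Neither $B$ nor $\tilde B$ is known, and $K$ may exceed the rank.

*Theorem 2 (Fewer ratings than the rank).* Under Assumption B, suppose that $U\ge MN^C$ and $D\ge L^2k_*$. Then the one-sided estimator satisfies
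$$\operatorname{Risk}(\hat\Theta)\le N^\varepsilon\tau^{-2}\,\mathcal I(A)+N^{-c}.$$
This includes the noiseless case $\sigma=0$.

Increasing $c$ only weakens Assumptions A and B, so the remainder can be made any negative power of $N$, at the cost of a larger $C$. The perturbation may also vanish: with $\tau=N^{-\varepsilon}$, the total loss is $N^{3\varepsilon}$.

### 4.2 Comparison With the $L_0$-Method and With an Oracle

*Lemma 2 (Connection with a sparsest factorization).* Almost surely, $\|A\|_0+\|B\|_0\le s_0+K^2$ under Assumption A, and $\|A\|_0\le s_0$ under Assumption B.

Since $|\Omega|\ge N^C$, the bound in either theorem is therefore at most
$$N^\varepsilon\tau^{-2}\,\frac{\sigma^2s_0}{|\Omega|}+2N^{-c}. \tag{5}$$
With $N(0,\sigma^2)$ errors, the risk divided by $2\sigma^2$ is the average Kullback–Leibler divergence per rating, which bounds the squared Hellinger distance. Thus (5) is the rate in Theorem 1 of Zhu, Shen, and Ye, with $N^\varepsilon\tau^{-2}$ in place of their logarithm.

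*Lemma 3 (Oracle lower bound).* Let the errors be $N(0,\sigma^2)$, and consider any estimator that knows all means and variances in (2). Under Assumption B its risk is at least $\mathcal I(A)/(2c)$, even if it also knows $B$. Under Assumption A its risk is at least $\{\mathcal I(A)+\mathcal I(B)\}/(8c)$.

Up to the factor $N^\varepsilon\tau^{-2}$ and the remainder, the two estimators are therefore optimal for each admissible pattern of means and variances separately.

## 5. EXAMPLES

*Example 1: Two arbitrary zero patterns.* Let $K=N$, and let $U=M$ be a sufficiently large fixed power of $N$. Choose any two zero patterns with $k$ nonzero entries per row and equal column counts. Let the nonzero entries be $N(0,K/k)$. By Gaussian tail bounds, Assumption A holds with $\tau=1$, $\lambda^2=K\log^3N$, and $\sigma=Kk^{-1/2}\log^3N$. For polynomially bounded $D$ satisfying (4), the risk is $O(N^\varepsilon\sigma^2k/D)$. The rank-based rate is $\sigma^2K/D$.

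*Example 2: Completion below the rank.* Let $N=K$, and let $B$ have unknown orthogonal columns with entries $\pm1$, so that $\tilde B=B$ and $L=1$. An adversary gives each user $k$ scores in $[-1,1]$, so that each factor has mean square at least $K^{-2}$. The scores are then perturbed with $\tau=1/\log K$. If $\sigma=0$, $\log M\le K$, and $U\ge MK^C$, then $kK^{2\varepsilon}$ ratings per user give risk $K^{-c}$. A general rank-$K$ matrix needs at least $K$ ratings per user.

*Example 3: Overcomplete or unidentifiable factors.* If $B$ has entries $\pm1$ and column correlations at most $1/(2k_*)$ in absolute value, the first two conditions of Assumption B hold with $\tilde B=B$ and $c\ge2$. This allows $K$ to be any fixed power of $M$, with $k_*$ nearly $\sqrt M$. Next, suppose that two centered orthogonal factors are always active together, with equal variances. Rotating their columns of $B$ does not change the law of the data, so $B$ cannot be recovered. Theorem 2 still applies.

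## 6. DISCUSSION

The gain from sparsity beyond rank can be computed without finding a sparse factorization. What the proof needs from the data is uncertainty in the nonzero values, not randomness in their positions.

The results have limits. The exponent $C$ is very large, so the algorithms establish tractability and are not practical procedures. We lose $N^\varepsilon\tau^{-2}$ where the $L_0$-method loses a logarithm. We also do not cover the full generality of the statistical theorem of Zhu, Shen, and Ye, which allows covariates, general likelihoods, nonuniform sampling, ill-conditioned factors, and unperturbed values. For highly overcomplete dictionaries, our coherence condition restricts sparsity to about $\sqrt M$. Lower bounds for low-degree estimators in block models (Luo and Gao 2024) suggest that some condition on signal strength or population size is necessary, but we do not claim that ours are sharp.

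## 7. PROOFS

### 7.1 Proof of Lemma 1

Let $G=E\{W-\psi(X)\}\phi^T$ for the current $\psi$. Each term averaged in $\hat G$ has mean $G$ and second moment at most $4H^4$. There are at most $6H^4/\zeta^2$ rounds. By Chebyshev's inequality, with probability at least $1-\zeta$ we have $\|\hat G-G\|_F\le\zeta/4$ in all of them.

Let $W'$ be the projection of $W$ onto $\mathcal K$. Then $G'=E\{W'-\psi(X)\}\phi^T$ is within $\zeta/2$ of $\hat G$. If $\|\hat G\|_F>\zeta$, it follows that $\langle G',\hat G\rangle/\|\hat G\|_F\ge\zeta/2$. Projection is a contraction, so the update lowers $E\|W'-\psi(X)\|^2$ by at least
$$2\cdot\frac{\zeta}{2H^2}\cdot\frac\zeta2-\Big(\frac{\zeta}{2H^2}\Big)^2H^2=\frac{\zeta^2}{4H^2}.$$
This expectation is initially at most $H^2$. Hence the algorithm stops with $\|\hat G\|_F\le\zeta$, and then $\|G\|_F\le2\zeta$. ∎

### 7.2 Analysis of Algorithm 2

In this subsection $B$ and the features are nonrandom. Constants in $O(1)$ may depend on fixed moment orders, but never on $d$.

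A *generic user* has a uniformly random index and freshly drawn scores and ratings. Algorithm 2 makes $N^{O(d)}$ training draws. Suppose that $D\ge N^\gamma$ and that there are at least $N^C$ users, with $C$ large relative to $d$. With probability $1-O(N^{-d})$, these draws and one further uniformly chosen user are distinct and have enough ratings. We may therefore couple them with independent generic users.

Under the hypotheses of Proposition 1 below, (3) and Gaussian tails show that clipping occurs with exponentially small probability, and that the targets have exponentially small expected distance from their convex sets. So Lemma 1 applies, and we condition on the success of all calibrations. The outputs are bounded, so by Cauchy–Schwarz the discarded events add at most $N^{O(1)-d/2}$ to the risk. From now on, probabilities refer to one generic user.

Call a quantity *negligible*, written negl, if for each fixed $C_1$ its absolute value is at most $N^{-C_1}$ once $d$, and then $N$, is large enough. Adapting Erdős, Knowles, and Yau (2013), write $X\prec X'$ if $P(|X|>N^\eta X')$ is negligible for each fixed $\eta>0$. Such bounds survive unions over $N^{O(1)}$ indices. If every fixed moment of $X$ is $N^{O(1)}$, then $X\prec X'$ implies
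$$E|X|^m\le N^\eta EX'^m+\text{negl}\qquad\text{for all fixed }m\text{ and }\eta .$$
The converse holds by Markov's inequality when $X'\ge N^{-O(1)}$ is nonrandom. By (2), $a_l\prec\sqrt{v_l}/\tau$.

A *test variable* is a polynomial in the entries of the state, with degree $O(1)$ and coefficients of size $N^{O(1)}$. Its coefficients may depend on $B$. The state has $N^{O(1)}$ entries of size $N^{O(1)}$, so test variables are bounded by $N^{O(1)}$. Lemma 1 gives
$$E\langle f-z_t,\Phi\rangle=\text{negl},\qquad E\langle\rho_t\rho_t^T-R_t,\Psi\rangle=\text{negl}, \tag{6}$$
whenever the entries of $\Phi$ and $\Psi$ are test variables available after Steps 2 and 3 of stage $t$, respectively.

*Proposition 1.* Let the scores be $\tau$-smoothed, with at most $k$ nonzero entries per user, and let (3) hold. Suppose, for a constant $c_1\ge1$, that:

(i) $D\ge N^\gamma\max(1,\|B\|_\infty^2)$, and the columns of $B$ have mean square at most $c_1$;

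(ii) the columns $\beta_l$ of $T$ satisfy $\|\beta_l\|^2\ge1/c_1$, and $\|Tx\|^2\le c_1\|x\|^2$ for all $k_*$-sparse $x$;

(iii) whenever a vector $\hat a$ of test variables, available before stage $t$, satisfies $\|a-\hat a\|^2\prec\sigma_t^2k_*$ and $\|a-\hat a\|_1\prec\sigma_tk_*$, there is a vector $u$ of test variables, available after Step 1 of stage $t$, with $\|u-a\|_\infty\prec\sigma_t$.

Then, for sufficiently large constants $d$ and $C$ and all large $N$,
$$E\|f-z_J\|^2\le N^{6\gamma}\tau^{-2}\,E\sum_l\min(v_l,\sigma^2/D)+N^{-2c}.$$

The proof uses two lemmas, under the same hypotheses.

*Lemma 4 (Comparison).* Let $f^\circ$ be a vector of test variables available after Step 1 of stage $t$. For each fixed integer $m\ge1$,
$$E\|f-z_t\|^{2m}\le4^mE\|f-f^\circ\|^{2m}+\text{negl},\qquad E(\operatorname{tr}R_t)^m\le E\|\rho_t\|^{2m}+\text{negl}.$$

*Proof.* Put $\Delta=f^\circ-z_t$ and $\Phi=\|\Delta\|^{2m-2}\Delta$. By (6) and Young's inequality,
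$$E\|\Delta\|^{2m}=E\langle f^\circ-f,\Phi\rangle+\text{negl}\le\frac1{2m}E\|f-f^\circ\|^{2m}+\Big(1-\frac1{2m}\Big)E\|\Delta\|^{2m}+\text{negl}.$$
So $E\|\Delta\|^{2m}\le E\|f-f^\circ\|^{2m}+\text{negl}$, and the triangle inequality gives the first claim. Taking $\Psi=(\operatorname{tr}R_t)^{m-1}I$ gives $E(\operatorname{tr}R_t)^m=E\|\rho_t\|^2(\operatorname{tr}R_t)^{m-1}+\text{negl}$. Young's inequality now gives the second claim. ∎

Put $\bar\beta_l=\beta_l/\|\beta_l\|$, $q_{tl}=\bar\beta_l^TQ_t\bar\beta_l\in[0,1]$, and $p=\lceil10cJ_0/\gamma\rceil$.

*Lemma 5 (Every large score is detected).* Suppose that a vector $u$ of test variables at stage $t$ satisfies $\|u-a\|_\infty\prec\sigma_t$. Then $a_lq_{tl}^{\,p}\prec\sigma_t/\tau$ for every $l$.

*Proof.* Write $q=q_{tl}$. Let $\mathcal F$ be generated by the user's index, all scores except $a_l$, and the items, errors $\xi$, and unclipped perturbed ratings of the first $t$ batches. The state is $\mathcal F$-measurable. Given $\mathcal F$, a score with $v_l>0$ is Gaussian with precision
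$$\frac1{v_l}+\sum_{t'\le t}\frac1{n\sigma_{t'}^2}\sum_{i\in\text{batch }t'}b_{il}^2 .$$
Let $\mathcal E$ be the event that each inner sum is at most $2c_1n$. By (i) and the Chernoff bound, its complement has negligible probability. On $\mathcal G=\mathcal E\cap\{v_l\ge\sigma_t^2\}$ the precision is at most $5c_1/\sigma_t^2$, since the $\sigma_{t'}^{-2}$ grow geometrically.

Given $\mathcal F$, the variable $\bar\beta_l^TQ_t\rho_t$ is affine in $a_l$, with slope $\|\beta_l\|q/\sigma_t$. Its second moment is at least its variance. Hence, with $c_0=1/(5c_1^2)$,
$$E\{(\bar\beta_l^TQ_t\rho_t)^2\mid\mathcal F\}\ge c_0q^2\quad\text{on }\mathcal G. \tag{7}$$
On the other hand, $Q_tR_tQ_t\preceq\mu I$, because $x/(1+x/\mu)^2\le\mu$ for $x\ge0$.

Let $\chi=u_lq^p/\sigma_t$. Apply (6) with $\Psi=\chi^{2m}Q_t\bar\beta_l\bar\beta_l^TQ_t$. By (7),
$$c_0E(\chi^{2m}q^21_{\mathcal G})\le\mu E\chi^{2m}+\text{negl}.$$
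With $\mathcal G'=\mathcal G\cap\{c_0q^2\ge2\mu\}$, the left side is at least $2\mu E(\chi^{2m}1_{\mathcal G'})$. Therefore
$$E\chi^{2m}\le2E(\chi^{2m}1_{\mathcal G'^c})+\text{negl}. \tag{8}$$

Outside $\mathcal G'$, one of three things happens.

- The event $\mathcal E$ fails, which has negligible probability.
- We have $v_l<\sigma_t^2$. Then $u_l\prec\sigma_t/\tau$, so $\chi\prec1/\tau$.
- We have $c_0q^2<2\mu$. Then $q^p=O(N^{-5c})$, while $u_l/\sigma_t\prec N^{5c}$ by (3). So $\chi\prec1$.

Since $m$ is arbitrary, (8) yields $\chi\prec1/\tau$. Finally, $|a_l|q^p\le\sigma_t|\chi|+|u_l-a_l|$. ∎

*Proof of Proposition 1.* Splitting $x$ into blocks of $k_*$ coordinates, in decreasing order of size, shows that
$$\|Tx\|^2\le2c_1(\|x\|^2+\|x\|_1^2/k_*)\quad\text{for every }x. \tag{9}$$
Define vectors of test variables by $h_0=0$ and $h_{tl}=(1-q_{tl}^{\,p})^p$. For $t\ge1$,
$$0\le1-h_{tl}\le p\,q_{tl}^{\,p},\qquad 0\le h_{tl}\le p^p(1-q_{tl})^p. \tag{10}$$
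Put $\omega=N^\gamma/\tau$, $\kappa_t=\omega^2k\mu^{-t}$, and $\nu=\sum_l\min(v_l/\sigma_*^2,1)\le k$. Note that $\kappa_{t+1}\le N^{-6\gamma}k_*$ for $t\le J$.

We construct vectors $\hat a_t$ of test variables, available at the end of stage $t$, such that
$$\|a-\hat a_t\|^2\prec\sigma_t^2\kappa_t,\qquad\|a-\hat a_t\|_1\prec\sigma_t\kappa_t, \tag{11}$$
$$a_l(1-h_{tl})\prec\sigma_t/\tau,\qquad\|h_t\|_1\prec\kappa_{t+1}. \tag{12}$$
For $t=0$ these hold with $\hat a_0=0$. Suppose that they hold at $t-1$.

*The comparison estimator.* Since $\sigma_{t-1}=N^\gamma\sigma_t$, condition (iii) applies to $\hat a_{t-1}$ and supplies $u$. Set $\hat a_{tl}=h_{t-1,l}u_l$. Then $a-\hat a_t=e'+e''$, where
$$e'_l=(1-h_{t-1,l})a_l\prec\tau^{-1}\min(\sqrt{v_l},\sigma_{t-1}),\qquad e''_l=h_{t-1,l}(a_l-u_l)\prec\sigma_th_{t-1,l}.$$
The vector $e'$ is $k$-sparse, with $\|e'\|^2\prec\sigma_t^2\omega^2\nu$ and $\|e'\|_1\prec\sigma_t\omega k$. Also $\|e''\|^2\prec\sigma_t^2\|h_{t-1}\|_1$ and $\|e''\|_1\prec\sigma_t\|h_{t-1}\|_1$. This proves (11).

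Outside a negligible event, $\|h_{t-1}\|_1\le k_*$. Applying (ii) to $e'$ and (9) to $e''$ gives
$$\|f-T\hat a_t\|^2\prec\sigma_t^2(\omega^2\nu+\|h_{t-1}\|_1)\prec\sigma_t^2\kappa_t. \tag{13}$$
Lemma 4 with $f^\circ=T\hat a_t$ then gives $\operatorname{tr}R_t\prec\kappa_t$.

*The new weights.* Lemma 5 and (10) give the first part of (12). For the second, let $P=I-Q_t$, so that $0\preceq P\preceq R_t/\mu$. By (ii), any $k_*$ of the numbers $1-q_{tl}=\bar\beta_l^TP\bar\beta_l$ sum to at most $c_1^2\operatorname{tr}P$. All but the $k_*$ largest are therefore at most $c_1^2\operatorname{tr}P/k_*$. Hence
$$\sum_l(1-q_{tl})^p\le c_1^2\operatorname{tr}P\,\big\{1+K(c_1^2\operatorname{tr}P/k_*)^{p-1}\big\}.$$
Since $\operatorname{tr}P/k_*\prec N^{-6\gamma}$, the expression in braces is at most $2$ outside a negligible event. There, by (10),
$$\|h_t\|_1\le2p^pc_1^2\operatorname{tr}R_t/\mu. \tag{14}$$
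This proves (12) and completes the induction.

*The risk.* Put $x_t=E\|f-z_t\|^2/\sigma_t^2$. For every fixed $\eta>0$, we have $x_0\le N^\eta\omega^2E\nu+\text{negl}$. By (13), (14), and Lemma 4 with $m=1$,
$$x_t\le N^\eta(\omega^2E\nu+x_{t-1}/\mu)+\text{negl}.$$
There are at most $J_0$ stages, so a small $\eta$ gives $x_J\le N^\gamma\omega^2\mu^{-J}E\nu+\text{negl}$. Since $\mu^{-J}\le N^\gamma$ and $\sigma_J\le N^\gamma\sigma_*$,
$$E\|f-z_J\|^2\le N^{6\gamma}\tau^{-2}E\sum_l\min(v_l,\sigma_*^2)+\text{negl}.$$
Replacing $\sigma_*^2$ by $\sigma^2/D$ changes the sum by at most $KN^{-6c}$. The claim follows from (3). ∎

### 7.3 Proof of Theorem 1

Both theorems use the following form of the matrix Bernstein inequality.

*Lemma 6.* Let $X_\alpha=w_\alpha\mathbf e_{j_\alpha}\mathbf e_{i_\alpha}^T$ be independent $M_1\times M_2$ matrices, with each $(j_\alpha,i_\alpha)$ uniform. Suppose that $E(|w_\alpha|^m\mid j_\alpha,i_\alpha)\le\pi_\alpha m!H^m$ for all $m\ge2$. Put $n_0=\sum_\alpha\pi_\alpha$ and $M_*=\min(M_1,M_2)$. Then
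$$P\Big(\Big\|\sum_\alpha(X_\alpha-EX_\alpha)\Big\|>n_0x\Big)\le(M_1+M_2)\exp\Big\{-\frac{n_0}8\min\Big(\frac{x^2M_*}{H^2},\frac xH\Big)\Big\}.$$

*Proof.* The symmetric dilation $\mathcal X_\alpha$ satisfies $E\mathcal X_\alpha^m\preceq\pi_\alpha m!H^mI/M_*$ for $m\ge2$. For $0<s\le1/(2H)$, it follows that
$$\log Ee^{s\mathcal X_\alpha}\preceq Ee^{s\mathcal X_\alpha}-I\preceq sE\mathcal X_\alpha+2\pi_\alpha s^2H^2I/M_*.$$
For fixed symmetric $F$, we have $E\operatorname{tr}e^{F+\mathcal X}\le\operatorname{tr}\exp(F+\log Ee^{\mathcal X})$ (Tropp 2012, Corollary 3.3). Applying this to each term bounds the probability by $(M_1+M_2)\exp(-sn_0x+2n_0s^2H^2/M_*)$. Take $s=\min\{xM_*/(4H^2),1/(2H)\}$. ∎

*The features.* Fix a half of the users, and let $A_1$ consist of the rows of the other half. On the event in Assumption A, averaging over the split gives $E\|A_1^TA_1-A^TA/2\|_F^2\le U\lambda^4$. Now $\lambda^2\le N^c$ and $U\ge N^C$. By Chebyshev's inequality, outside a negligible event the $K$ nonzero singular values of $A_1B^T$ are of order $\sqrt{UM}$.

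Condition on the number $n_0$ of first-part ratings of these users, which is of order $|\Omega|$ outside a negligible event. Their summed matrix has mean proportional to $A_1B^T$, with singular values of order $n_0/\sqrt{UM}$. Apply Lemma 6 with $H=O(\sigma)$ and $x=N^{-\varepsilon/4}/\sqrt{UM}$. Assumption A implies $\sigma\ge1/c$, so by (4) the exponent has order at least $N^{\varepsilon/2}\log(U+M)$. By Wedin's theorem, the largest angle between the column spaces of $V$ and $B$ is $o(1)$.

At most $MK/D$ rows of $\sqrt M\,V$ have norm above $\sqrt D$. Removing them changes $V^TB/\sqrt M$ by at most $(K\lambda^2/D)^{1/2}=o(1)$. Hence $\|T\|+\|T^{-1}\|=O(1)$ outside a negligible event.

*The hypotheses of Proposition 1.* Condition on $B$, the split, and the data of the other half. The scores of the fixed half keep their law (2). Outside a negligible set of conditioning values, (i) and (ii) hold with $k=K$, and by Markov's inequality a generic user has $\max_i|b_i^Ta|\le\sigma$ except with negligible probability.

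For (iii), let $\tilde r$ denote a perturbed rating, and take
$$u=\frac1n\sum_{\text{batch }t}T^{-1}y_i\,\tilde r .$$
Without clipping, its conditional mean is $a$. Each coordinate of $T^{-1}y_i$ is $O(\sqrt n)$ and has mean square $O(1)$ over $i$. By Bernstein's inequality, sampling the items contributes an error $\prec\sigma/\sqrt n$ to each coordinate. By the Chernoff bound, $n^{-1}\sum(T^{-1}y_i)_l^2\prec1$, so the two kinds of noise contribute an error $\prec\sigma/\sqrt n+\sigma_t$. Since $\sigma/\sqrt n=O(\sigma_t)$, condition (iii) holds.

Thus Proposition 1 applies to both halves of the users and, by symmetry, to both halves of the items.

*Assembly.* Fix a block. Put $T'=U^{-1}\sum_jy'_ja_j^T$ and $S=T'T^T$. Let $F$ and $F'$ have rows $Ta_j$ and $T'b_i$. The block of $\Theta$ is exactly $FS^{-1}F'^T$.

Given the factors and the features, $\hat S$ averages about $|\Omega|/2$ independent terms with mean $S$ and second moment $N^{O(1)}$. Outside a negligible event, $\|\hat S-S\|_F$ is therefore negligible, $\|S^{-1}\|=O(1)$, $\|F\|\le c\sqrt U$, and $\|F'\|\le c\sqrt M$. In particular, capping the singular values of $Z'$ does not increase $\|Z'-F'\|_F$. Replacing the three matrices one at a time gives
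$$\frac{\|Z\hat S^{-1}Z'^T-FS^{-1}F'^T\|_F^2}{UM}\le O(1)\Big(\frac{\|Z-F\|_F^2}U+\frac{\|Z'-F'\|_F^2}M\Big)+\text{negl}.$$
On this event, clipping does not increase the error. On its complement, clipping and Cauchy–Schwarz make the contribution negligible. Sum over the four blocks and apply Proposition 1. Since $6\gamma<\varepsilon$, the constants are absorbed for large $N$. ∎

### 7.4 Proof of Theorem 2

*The features.* The matrix $\hat\Gamma$ is unbiased for $\Gamma$. Given the two items, a product $rr'$ is subexponential with parameter $N^{O(1)}$. Apply Lemma 6 with one term per user, $n_0=\pi U$, and $x=N^{-5d}/M$. Since $U\ge MN^C$ and $\log M\le N^c$, we obtain $\|\hat\Gamma-\Gamma\|\le N^{-5d}$ outside a negligible event.

Because $A$ has no zero column, the range of $\Gamma$ is the column space of $B$. By the Davis–Kahan theorem, this space has an orthonormal basis $V_0$ with $\|V-V_0\|_F\le N^{-4d}$. Let $y_i^0$ be the rows of $\sqrt M\,V_0$. From $V_0V_0^T\preceq N^c\Gamma$ and (3), we get $\|y_i^0\|^2\le N^cM\Gamma_{ii}\le H_0^2$. Projection is a contraction, so
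$$\frac1M\sum_i\|y_i-y_i^0\|^2\le N^{-8d}. \tag{15}$$

Condition on the pilots and their data. The other users keep their law. By (15), $T$ differs negligibly from $T_0=V_0^TB/\sqrt M$, and $\|T_0x\|^2=\|Bx\|^2/M$. Hence (ii) holds. Condition (i) follows from $D\ge L^2k_*$.

*Condition (iii).* Given $\hat a$, put $e=a-\hat a$, and let $\tilde b_i$ be the rows of $\tilde B$. Consider the debiased estimate
$$u=\hat a+\frac1n\sum_{\text{batch }t}\tilde b_i(\tilde r-b_i^T\hat a).$$
Apart from clipping, $u_l-a_l$ is a sum of three terms.

1. The bias $\{(\tilde B^TB/M-I)e\}_l$ has size at most $\|e\|_1/k_*\prec\sigma_t$.
2. The sampling error is a centered average of $n$ terms $\tilde b_{il}b_i^Te$, which are independent given $e$. They are bounded by $L^2\|e\|_1\prec L^2\sigma_tk_*$. Their second moment is at most $L^2\|Be\|^2/M\prec L^2\sigma_t^2k_*$, as in (9). Since $L^2k_*=O(n)$, Bernstein's inequality shows that this error is $\prec\sigma_t$.
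3. Given the items, the noise term is sub-Gaussian with variance proxy $(\sigma^2/n+\sigma_t^2)\,n^{-1}\sum\tilde b_{il}^2\prec\sigma_t^2$.

Thus $\|u-a\|_\infty\prec\sigma_t$.

The columns of $B$ and $\tilde B$ lie in the span of $V_0$, so $b_i$ and $\tilde b_i$ are fixed linear functions of $y_i^0$, with coefficients $O(1)$. Substituting $y_i$ for $y_i^0$ turns $u$ into a vector of test variables. By (15) and Markov's inequality, the change is negligible outside a negligible event. This proves (iii).

*Conclusion.* A user's preferences are $(y_i^0)^TT_0a$. By (15), the mean squared prediction error is at most $2E\|f-z_J\|^2+\text{negl}$. Pilots add at most $N^{O(1)-d}$ to the risk, and the discarded events contribute negligibly because the predictions are bounded. Proposition 1 completes the proof. ∎

### 7.5 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The matrices that have a factorization with at most $s$ nonzero entries form a semialgebraic set of dimension at most $s$.

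Under Assumption A, the pair $(A,B)$ has a density on a space of dimension $\|A\|_0+\|B\|_0$. Both factors have rank $K$ with positive probability, hence almost surely. On such pairs, the fibers of $(A,B)\mapsto AB^T$ have dimension at most $K^2$. So the event $s_0\le s$ is null whenever $s+K^2<\|A\|_0+\|B\|_0$.

Under Assumption B, the map $A\mapsto AB^T$ is injective on the given zero pattern. The same argument applies with fibers of dimension zero. ∎

*Proof of Lemma 3.* Assume $\sigma>0$, and reveal $B$. The users are then independent. For one user, restrict attention to the active factors. Let $\Sigma$ be the diagonal matrix of their variances, and let $G\succeq I/c$ be the corresponding block of $B^TB/M$.

The posterior covariance is $(\Sigma^{-1}+\sigma^{-2}\sum b_ib_i^T)^{-1}$, where the sum runs over the user's ratings. Matrix inversion is operator convex, so its mean is at least $(\Sigma^{-1}+D\sigma^{-2}G)^{-1}$. Let $x_l$ be the eigenvalues of $\Sigma^{1/2}G\Sigma^{1/2}\succeq\Sigma/c$. The user's Bayes risk is at least
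$$\sum_l\frac{x_l}{1+Dx_l/\sigma^2}\ge\frac1{2c}\sum_l\min\Big(v_l,\frac{\sigma^2}D\Big).$$
Averaging over users proves the first claim.

Under Assumption A, the bound $B^TB/M\succeq I/c$ holds with probability at least $1/2$, so the risk is at least $\mathcal I(A)/(4c)$. Revealing $A$ instead gives $\mathcal I(B)/(4c)$. Averaging the two bounds proves the second claim. ∎
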